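# Fixed-time consensus of linear multi-agent systems by an arbitrarily small correction of an exponential protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that exponential consensus can be turned into fixed-time consensus without redesigning the protocol. The agents are identical, controllable and observable linear systems of any order, with a known model. They communicate continuously over a fixed graph, either directed with a designated root or undirected and connected. A time-invariant add-on with linear growth is built from the agent model and tuning parameters that include a leakage $\lambda\in[0,1]$ and a size $\varepsilon$. It can be attached to any distributed protocol whose state and input disagreement decays uniformly at an exponential rate above $\lambda$. Without disturbances, exact consensus is then reached within a time independent of the initial states. Under arbitrary disturbances and noise, the add-on started from rest changes states and inputs by $O(\varepsilon)$ times the nominal disagreement. This holds in the supremum norm and, if $\lambda>0$, in every $L_p$ norm. For a finite-dimensional linear time-invariant protocol with slowest decay rate $\alpha_*$, the consensus time at $\lambda=0$ is $(1+o(1))\ln(1/\varepsilon)/\alpha_*$. No correction of that size has a smaller leading term.

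**Keywords:** Multi-agent system; fixed-time consensus; average consensus; output feedback; linear growth; robustness

## 1. Introduction

Consensus is the basic task in the cooperative control of vehicles, sensors and power networks, and its linear theory is well developed. Convergence rates and delay margins for integrator networks were found by Olfati-Saber and Murray (2004). General linear agents were treated by Li et al. (2010), and designs that need no knowledge of the graph are collected in Liu et al. (2022). These protocols have finite gains from disturbances and noise, but they agree only asymptotically.

Fixed-time consensus asks for exact agreement by a time that does not depend on the initial state. Most solutions follow Polyakov (2012) and combine a power below one with a power above one (Parsegov et al., 2013; Zuo et al., 2018). Zuo et al. (2023) removed the need for global information, with fixed-time convergence to a residual set. Other solutions use gains that diverge at a deadline (Wang et al., 2019), a common sampling schedule (Zhao et al., 2019) or, for a single plant, periodic delayed feedback (Zhou et al., 2022).

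Superlinear and diverging gains are costly. They can destroy global stability under sampling (Levant, 2013) and robustness to noise (Aldana-López et al., 2023). Moreover, each of these designs replaces the linear protocol, so the guarantees of that protocol are lost.

Chen, Wang and Wang (2021) proposed a different mechanism,
$$\dot x=-\theta\operatorname{sgn}x,\qquad \dot\theta=-\lambda\theta+\rho|x|,$$
in which $x$ vanishes in fixed time when $\rho>\lambda^2/4$. This system has linear growth. That is possible because only $x$ vanishes, while $\theta$ remembers its scale. Their network protocols, however, divide by the disagreement and cover integrators on undirected graphs. High-order agents were left open.

This mechanism suggests asking whether fixed-time consensus needs to cost anything in gain or robustness. We show that the cost can be made arbitrarily small. The results concern identical controllable and observable linear agents with a known model. The graph is fixed, communication is continuous, and a directed graph needs one designated root. The contributions are as follows.

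- An output-feedback add-on is constructed without knowledge of the graph or of the nominal protocol. In the absence of disturbances, it makes every protocol with exponential rate above its leakage converge in fixed time. With zero leakage, any positive rate suffices.
- On undirected graphs, the agents reach the average of the nominal trajectories exactly.
- Started from rest, the add-on changes the nominal response to disturbances and noise by an arbitrarily small relative amount, uniformly over graphs. Finite-gain guarantees under delays and model errors therefore survive with arbitrarily small loss.
- For finite-dimensional linear time-invariant protocols, the trade-off between correction size and consensus time is found with its exact leading constant. A larger finite gain, which depends on the network and the nominal protocol, meets any deadline from rest.

The closest earlier idea is due to Polyakov and Krstic (2022, 2023). They obtain fixed-time convergence of one plant under state feedback by scaling a homogeneous controller with the initial state or with an adapted radius. Wang et al. (2021) upgrade linear controllers to homogeneous ones.

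The components used here also have precedents:

- Hiding a correction from a nominal controller is the device of Teel and Kapoor (1997).
- Exact differentiators with dynamic gains appear in Levant and Livne (2012) and Oliveira et al. (2017).
- The local observer follows Bhat and Bernstein (2005) and Perruquetti et al. (2008).
- The local controller follows Korobov (1979) and Polyakov et al. (2015).
- Distributed signum estimators appear in Cao et al. (2010) and George and Freeman (2019).

What is new, to our knowledge, is the reduction of fixed-time to exponential consensus, together with its gain bound and optimal time.

**Notations:** The weight $a_{ij}$ is positive when agent $i$ receives from agent $j\ne i$, and $N_i$ is the set of such $j$. Weights are normalized so that $\sum_ja_{ij}\le1$, and $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. The set $\mathcal A_i$ consists of $i$ and all agents with a directed path to $i$. The largest distance from any $j\in\mathcal A_i$ to $i$, over all $i$, is $D$.

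We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\|z\|_p$ for the $L_p$ norm of $t\mapsto\max_i|z_i(t)|$. The function $\operatorname{sgn}$ acts componentwise. Constants $c$ depend only on the agent model and may change between lines. Constants $c_\tau$ may also depend on $\tau$. Relations involving derivatives or inputs hold almost everywhere.

## 2. Problem Formulation

Consider $n\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^m. \tag{1}$$
The pair $(A,B)$ is controllable and $(A,C)$ is observable. Redundant inputs and outputs are removed, so $B$ has full column rank and $C$ has full row rank. The graph is of one of two types.

- **(D)** Agent 1 has a directed path to every agent and knows that it is the designated root. It may be a leader, or it may have neighbours.
- **(U)** The graph is connected and $a_{ij}=a_{ji}$. Agent 1 serves only as a reference in the analysis.

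**Definition 1.** A closed loop achieves *fixed-time consensus* if there is $T<\infty$ such that, for all initial states of the agents, every solution satisfies $x_1(t)=\dots=x_n(t)$ for $t\ge T$. The least such $T$ is the *consensus time*.

A *nominal protocol* is any causal rule that computes locally bounded inputs $u_i^0$ from the outputs, with solutions on $[0,\infty)$. The states it produces are denoted by $\xi_i$, so that $\dot\xi_i=A\xi_i+Bu_i^0$. Put
$$\Delta_i=|\xi_i-\xi_1|+|u_i^0-u_1^0|.$$

**Definition 2.** A nominal protocol is *exponential with rate* $\alpha>0$ if, for each $\tau\in(0,1]$, there is $K_\tau\ge1$ such that all its solutions satisfy
$$\Delta_i(t)\le K_\tau e^{-\alpha t}\max_{j\in\mathcal A_i}\int_0^\tau\Delta_j\qquad\text{for all }i\text{ and }t\ge0. \tag{2}$$
We write $K=K_1$.

This covers the usual notions of exponential consensus. To see it, recall that observability and variation of constants give
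$$\max_{[0,\tau]}|z|\le c_\tau\int_0^\tau(|Cz|+|q|)\qquad\text{whenever }\dot z=Az+Bq. \tag{3}$$

**Lemma 1.** *Condition (2) holds in each of the following cases.*

*(i) The protocol starts from a prescribed internal state and satisfies*
$$\max_j\Delta_j(t)\le K_0e^{-\alpha t}\max_j|\xi_j(0)-\xi_1(0)|.$$
*It is also distributed, meaning that the motion of the agents in $\mathcal A_i$ does not depend on the initial states of the others.*

*(ii) The protocol is finite-dimensional, linear and time-invariant, and achieves asymptotic consensus from all initial states. Here $\alpha<\alpha_*$ is arbitrary, where $-\alpha_*$ is the largest real part of a mode visible in the differences $\xi_j-\xi_1$. The constants do not depend on the initial state of the protocol.*

*Proof.* In case (i), replace the initial states outside $\mathcal A_i$ by $\xi_1(0)$. This does not change $\Delta_i$. Then bound $|\xi_j(0)-\xi_1(0)|$ for $j\in\mathcal A_i$ by (3).

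In case (ii), $B(u_j^0-u_1^0)=(d/dt-A)(\xi_j-\xi_1)$, so the input differences contain no further modes. The functions $(\xi_j-\xi_1,u_j^0-u_1^0)_{j\in\mathcal A_i}$ form a finite-dimensional space of analytic functions. Both $\max_j\sup_te^{\alpha t}\Delta_j(t)$ and $\max_j\int_0^\tau\Delta_j$ are norms on this space, so they are equivalent. ∎

Let $M$ be $L$ without its first row and column. Define
$$(h_2,\dots,h_n)^{\mathsf T}=M^{-1}\mathbf 1,\qquad h_1=0,\qquad h=\max_ih_i.$$

**Lemma 2.** *For $i\ne1$, one has $h_i\ge1$ and $\sum_ja_{ij}(h_i-h_j)=1$. For elements $z_1,\dots,z_n$ of any normed space,*
$$\|z_i-z_1\|\le h\max_{j\in\mathcal A_i}\|(Lz)_j\|.$$
*In case (U), also $\lambda_2(L)\ge1/h$ and $n\le2h$.*

*Proof.* Write $M=\Lambda(I-S)$, where $\Lambda$ is the diagonal of $M$. Every agent is reachable from agent 1, so the substochastic matrix $S$ has spectral radius below one. Thus $M^{-1}=\sum_kS^k\Lambda^{-1}$ is nonnegative, and its $(i,j)$ entry vanishes unless $j\in\mathcal A_i$. Its row sums are the $h_i$, and it maps $((Lz)_j)_{j\ge2}$ to $(z_i-z_1)_{i\ge2}$. This gives the inequality. Also $1=\sum_ja_{ij}(h_i-h_j)\le h_i$.

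In case (U), interlacing gives $\lambda_2(L)\ge\lambda_{\min}(M)\ge1/h$. Summing the identity for $h_i$ over $i\ge2$ gives $n-1=\sum_ja_{1j}h_j\le h$. ∎

## 3. A scale-invariant strategy for exact convergence

This section shows that certain finite-time stable systems can be rescaled by any gain that does not decay too fast.

Let $P\succ0$, and let $R=\operatorname{diag}(r_j)$ have positive entries and satisfy $PR+RP\succ0$. Write $\|z\|=(z^{\mathsf T}Pz)^{1/2}$ and $\nu^R=\operatorname{diag}(\nu^{r_j})$. Consider sets $\mathcal F(z)$, $z\ne0$, such that for some $\delta>0$,
$$
\begin{aligned}
&z^{\mathsf T}Pf\le-2\|z\|^2&&\text{for }f\in\mathcal F(z),\ \|z\|\ge1,\\
&\mathcal F(\nu^Rz)\subset\nu^{-\delta}\nu^R\mathcal F(z)&&\text{for }\|z\|=1,\ 0<\nu\le1.
\end{aligned}\tag{4}
$$

**Theorem 1.** *Under (4), there is a nondecreasing function $\mathcal T$ with $\mathcal T(r)\to0$ as $r\to0$ and $\mathcal T(r)\le\mathrm{const}+(\ln r)_+$, for which the following holds. Let $e$ and $\theta>0$ be locally absolutely continuous on $[t_0,\infty)$. Suppose that $\dot\theta\ge-\theta$, and that $\dot e\in\theta\mathcal F(e/\theta)$ wherever $e\ne0$. Then*
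$$e(t)=0\qquad\text{for all }t\ge t_0+\mathcal T\big(|e(t_0)|/\theta(t_0)\big).$$

*Proof.* The ratio $z=e/\theta$ satisfies $\dot z=f-(\dot\theta/\theta)z$ with $f\in\mathcal F(z)$.

Set $V(z)=\|z\|$ for $\|z\|\ge1$ and $V(0)=0$. For $0<\|z\|\le1$, define $V\in(0,1]$ by $\|V^{-R}z\|=1$. Since $PR+RP\succ0$, the map $\nu\mapsto\|\nu^{-R}z\|$ has negative derivative. Hence $V$ is well defined and continuous, and it is locally Lipschitz away from zero.

Where $\|z\|\ge1$, condition (4) gives $\frac d{dt}\|z\|\le-\|z\|$. In particular, the times at which $\|z\|=1$ form a null set.

Where $0<\|z\|<1$, put $\hat z=V^{-R}z$ and differentiate $\|\hat z\|^2=1$. For some $\hat f\in\mathcal F(\hat z)$,
$$(\hat z^{\mathsf T}PR\hat z)\frac{\dot V}V=V^{-\delta}\hat z^{\mathsf T}P\hat f-\frac{\dot\theta}\theta\le-2V^{-\delta}+1\le-V^{-\delta}.$$
Thus $\frac d{dt}V^\delta\le-\delta/\bar r$, where $\bar r=\max_{\|z\|=1}z^{\mathsf T}PRz$.

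So $V$ decreases whenever it is positive. It reaches zero within time $(\ln V)_++(\bar r/\delta)\min\{1,V\}^\delta$ and stays there. Let $\mathcal T(r)$ be the supremum of this expression over $|z|\le r$. ∎

Condition (4) can be met by a stable linear system plus a *bounded* term, both for observation and for control.

**Theorem 2.** *There are matrices $H,F$, a bounded continuous map $g$, a bounded map $k$ that is continuous away from zero, and $d_0>0$, with the following properties. The exponentials of $A-HC$ and $A+BF$ are bounded by $ce^{-3t}$. In suitable linear coordinates, (4) holds for each of*
$$\mathcal F_o(z)=\{(A-HC)z-g(Cz)\},$$
$$\mathcal F_c(z)=\{(A+BF)z+B(k(z)+d):|d|\le d_0\}.$$

*Proof.* We use the normal form of Brunovský (1970): state feedback and linear changes of state and input turn a controllable pair with injective $B$ into a direct sum of integrator chains.

*Observer.* By duality, output injection and changes of coordinates reduce $(A,C)$ to chains $\dot z_j=z_{j+1}$, $1\le j\le l$, with $z_{l+1}=0$ and output $z_1$. Choose injections $-\ell_jz_1$ that place all eigenvalues at $-4$. This defines $H$. Choose $P$ with $z^{\mathsf T}P(A-HC)z\le-3\|z\|^2$, scaled so that its unit ellipsoid lies in the unit cube.

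In each chain, set
$$g_j(z_1)=\ell_j\big(|z_1|^{1-j\delta}\operatorname{sgn}z_1-z_1\big)\quad\text{for }|z_1|\le1,$$
and $g_j=0$ otherwise. Take $r_j=1-(j-1)\delta$. As $\delta\to0$, $g\to0$ uniformly and $R\to I$. So $PR+RP\succ0$ and the first line of (4) hold for small $\delta$. In the unit ellipsoid, the $j$th component of the field is $z_{j+1}-\ell_j|z_1|^{1-j\delta}\operatorname{sgn}z_1$. It has weighted degree $r_j-\delta$, which gives the second line.

*Controller.* Let $A_0=A+BF_0$ be a direct sum of chains. In a chain of length $l$, take $r_j=l-j+1$. Then
$$A_0\nu^R=\nu^{-1}\nu^RA_0,\qquad \nu^RB=\nu B.$$
Put
$$\Xi(t)=e^{-A_0t}BB^{\mathsf T}e^{-A_0^{\mathsf T}t},\qquad W=\int_0^\infty e^{-6t}\Xi(t)\,dt\succ0.$$
The $(j,j')$ entry of $\Xi$ is a multiple of $t^{r_j+r_{j'}-2}$, so $R\Xi+\Xi R=t\Xi'+2\Xi$. Integration by parts gives
$$A_0W+WA_0^{\mathsf T}+6W=BB^{\mathsf T},\qquad RW+WR=\int_0^\infty(1+6t)e^{-6t}\Xi\,dt\succ0.$$

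Take $P=W^{-1}$, $F_1=-\frac12B^{\mathsf T}P$ and $F=F_0+F_1$. Then $PR+RP\succ0$ and $z^{\mathsf T}P(A+BF)z=-3\|z\|^2$. With $\hat z$ as in Theorem 1, define $k(z)=F_1(\hat z-z)$ for $0<\|z\|<1$, and $k=0$ for $\|z\|\ge1$.

Choose $d_0$ so that $\|Bd\|\le1$ for $|d|\le d_0$. This gives the first line of (4). In the unit ellipsoid the field is $A_0z+B(F_1\hat z+d)$, which gives the second line with $\delta=1$. ∎

**Remark 1.** Theorem 1 needs no upper bound on $\dot\theta$, so the gain may rise as fast as the measurements require. From now on, $\mathcal T$ denotes one function valid for both systems of Theorem 2 in the original coordinates.

## 4. Fixed-time consensus protocol on directed graphs

Fix $\lambda\in[0,1]$, $\rho\ge1$ and $\varepsilon\in(0,1]$. The add-on at agent $i$ has states $\theta_i\ge0$ and $\hat e_i,\psi_i,w_i\in\mathbb R^m$.

The nominal protocol is left unchanged, except that it is given $y_j-Cw_j$ wherever it would use $y_j$. Define the locally available signals
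$$\zeta_i=(L(y-Cw))_i,\qquad \eta_i=(Lu^0)_i,\qquad s_i=|\zeta_i|+|\eta_i|,$$
$$b_i=\big(|\hat e_i|+|\psi_i|+|w_i|/\varepsilon\big)/c_0,$$
where $c_0$ is fixed in Lemma 3. The protocol is
$$
\left\{
\begin{aligned}
u_i&=u_i^0+v_i,\qquad v_i=Fw_i+\varepsilon\theta_i\,k\Big(\frac{w_i-\phi_i}{\varepsilon\theta_i}\Big),\\
\dot w_i&=Aw_i+Bv_i,\\
\dot\psi_i&=-2\psi_i-\theta_i\operatorname{sgn}\big((L\phi)_i+\hat e_i\big),\\
\dot{\hat e}_i&=A\hat e_i+B\eta_i+H(\zeta_i-C\hat e_i)+\theta_i\,g\Big(\frac{\zeta_i-C\hat e_i}{\theta_i}\Big),\\
\dot\theta_i&=-\lambda\theta_i+\Big(\max\big\{\rho s_i,\ b_i,\ \max_{j\in N_i}\theta_j\big\}-\theta_i\Big)_+ .
\end{aligned}
\right.\tag{5}
$$
In case (D), take $\phi=\psi$. The root runs only the last line and keeps $\hat e_1=\psi_1=w_1=v_1=0$.

The nonlinear terms with a factor $\theta_i$ are zero when $\theta_i=0$. We read $\operatorname{sgn}0$ as $[-1,1]$, and $k(0)$ as the closed ball of radius $\sup|k|$. Every statement below holds for all solutions of this inclusion, and hence for all Filippov solutions.

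The difference $\xi_i=x_i-w_i$ obeys $\dot\xi_i=A\xi_i+Bu_i^0$, and the nominal protocol receives $C\xi_i$. Therefore **$\xi$ is a solution of the nominal loop, unaffected by the add-on.** Driven by this solution, (5) is an upper semicontinuous inclusion with compact convex values and linear growth. Its solutions exist on $[0,\infty)$ (Filippov, 1988).

**Lemma 3.** *The constant $c_0$ can be chosen from the agent model so that, for arbitrary locally integrable received signals,*
$$b_i(t)\le\theta_i(t)+ce^{-2t}b_i(0).$$
*If the add-on starts from zero, then*
$$|w_i|+|v_i|\le c\varepsilon\theta_i,\qquad |\psi_i(t)|+|w_i(t)|/\varepsilon\le ct\,\theta_i(t).$$

*Proof.* For any value of $c_0$, the last line of (5) gives
$$\dot\theta_i\ge-\theta_i,\qquad \max\{\rho s_i,b_i\}\le\dot\theta_i+2\theta_i. \tag{6}$$
Consequently,
$$\int_0^te^{-2(t-r)}\theta_i(r)\,dr\le\min\{1,t\}\,\theta_i(t),\qquad \int_0^te^{-2(t-r)}s_i(r)\,dr\le\theta_i(t).$$
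Each of $\psi_i$, $w_i/\varepsilon$ and $\hat e_i$ solves a linear system whose transition matrix is bounded by $ce^{-2t}$. The forcing is at most $c\theta_i$ for the first two and $c(\theta_i+s_i)$ for the third. Variation of constants gives the state bounds, and $|v_i|\le c|w_i|+c\varepsilon\theta_i$ gives the rest. ∎

**Theorem 3.** *Let the graph be of type (D), and let the nominal protocol be exponential with rate $\alpha>\lambda$. For all initial states of the agents and of the add-on, protocol (5) gives $x_i(t)=\xi_1(t)$ for every $i$ and all $t\ge T$, where*
$$T=\frac{\ln(cKh^3/\varepsilon)}{\alpha-\lambda}+2D+4\ln(Kh)+c. \tag{7}$$

*Proof.* The proof has four steps.

*Step 1: the gains record the scale of the solution.* The functions $\vartheta_i=e^{\lambda t}\theta_i$ are nondecreasing. Define
$$\mu_i=\max_{j\in\mathcal A_i}\vartheta_j(1),$$
so that $\mu_j\le\mu_i$ for $j\in\mathcal A_i$.

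By (6), $\int_0^1\max\{\rho s_j,b_j\}\le3\vartheta_j(1)$. Since $|\dot b_j|\le c(b_j+\theta_j+s_j)$, it follows that
$$b_j(0)\le\int_0^1(b_j+|\dot b_j|)\le c\vartheta_j(1).$$
Lemma 3 then gives
$$b_j(t)\le c\,\theta_j(t)\qquad(t\ge1). \tag{8}$$

The vector $e_j=(L\xi)_j$ satisfies $\dot e_j=Ae_j+B\eta_j$ and $Ce_j=\zeta_j$. By (3), $\int_0^1(|e_j|+|\eta_j|)\le c\vartheta_j(1)/\rho$. Apply Lemma 2 in $L_1[0,1]$ and then (2), to obtain
$$\Delta_j(t)\le cKh\rho^{-1}e^{-\alpha t}\mu_i\qquad(j\in\mathcal A_i). \tag{9}$$
The same bound holds for $|e_j|$ and $s_j$, because $N_j\subset\mathcal A_i$.

Let $\vartheta^*=\max_{j\in\mathcal A_i}\vartheta_j$. At a maximizing agent, no neighbour has a larger gain. By (9) and Lemma 3,
$$\dot\vartheta^*\le(cKh\mu_i-\vartheta^*)_++ce^{-t}\mu_i.$$
Since $\vartheta^*(0)\le\mu_i$, this yields
$$\vartheta_j(t)\le cKh\mu_i\qquad(j\in\mathcal A_i,\ t\ge0). \tag{10}$$

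For a lower bound, follow a shortest path to $i$ from an agent that attains $\mu_i$. Along each edge $j\to j'$, one has $\dot\vartheta_{j'}\ge\vartheta_j-\vartheta_{j'}$. Iterating gives $\vartheta_i(1+t)\ge\pi_D(t)\mu_i$, where $\pi_D$ is the distribution function of a sum of $D$ independent unit exponentials. Markov's inequality gives $\pi_D(2D)\ge1/2$, so
$$\vartheta_i(t)\ge\mu_i/2\qquad\text{for }t\ge t_1:=1+2D. \tag{11}$$

If $\mu_i=0$, then (9), (10) and Lemma 3 show that $\xi_i\equiv\xi_1$ and that the add-on at $i$ is identically zero. Only agents with $\mu_i>0$ remain to be considered.

*Step 2: the observers become exact.* For $i\ne1$, the error $\tilde e_i=e_i-\hat e_i$ satisfies $\dot{\tilde e}_i\in\theta_i\mathcal F_o(\tilde e_i/\theta_i)$. By (8), (9) and (11), $|\tilde e_i(t_1)|\le cKh\,\theta_i(t_1)$. Theorem 1 gives $\hat e_i=e_i$ from time $t_2=t_1+c+\ln(Kh)$ on.

*Step 3: each agent finds its offset from the root.* Put $\sigma_i=\phi_i+\xi_i-\xi_1$. For $t\ge t_2$ and $i\ne1$,
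$$\dot\sigma_i=-2\sigma_i-\theta_i\operatorname{sgn}(L\sigma)_i+q_i,$$
where $q_i=(d/dt+2)(\xi_i-\xi_1)$ satisfies $|q_i|\le c\Delta_i$.

Gains in different parts of a directed graph can differ by arbitrary factors. We therefore use the weighted maximum
$$U=e^{\lambda t}\max_{i\ne1,\ \mu_i>0}\ \max_{1\le l\le m}\frac{|\sigma_{il}|}{h_i\mu_i}.$$
Suppose that $U>0$ and that the maximum is attained at $(i,l)$. By symmetry, assume $\sigma_{il}>0$.

Every neighbour $j$ has $\mu_j\le\mu_i$, so $\sigma_{jl}\le e^{-\lambda t}Uh_j\mu_i$. This also holds when $j=1$ or $\mu_j=0$, since then $\sigma_j=0$. By Lemma 2,
$$(L\sigma)_{il}\ge e^{-\lambda t}U\mu_i\sum_ja_{ij}(h_i-h_j)>0.$$
The signum at the maximizing component therefore equals one. It follows that, while $U>0$ and the observers are exact,
$$\dot U\le-U-\frac\gamma h+ch\beta, \tag{12}$$
provided $\gamma,\beta\ge0$ satisfy $\vartheta_i\ge\gamma\mu_i$ and $e^{\lambda t}\Delta_j\le\beta\mu_i$ for all $i$ and $j\in\mathcal A_i$.

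Let $t_3=t_2+\ln(c_1Kh^3/\varepsilon)/(\alpha-\lambda)$, where $c_1$ is a large constant depending only on the model. For $t\ge t_3$, bounds (9) and (11) allow
$$\gamma=\tfrac12,\qquad \beta=\frac{c\varepsilon}{c_1h^2}. \tag{13}$$
Hence $\dot U\le-U-1/(4h)$ while $U>0$. By (8)–(10), $U(t_3)\le cKh^2$. So $U=0$ from time $t_4=t_3+c+\ln(Kh^3)$ on, which means $\phi_i=\xi_1-\xi_i$.

*Step 4: the agents remove their offsets.* For $t\ge t_4$ and $i\ne1$, put $z_i=w_i-\phi_i=x_i-\xi_1$. Then
$$\dot z_i=(A+BF)z_i+B\Big(\varepsilon\theta_ik\Big(\frac{z_i}{\varepsilon\theta_i}\Big)+F\phi_i+u_i^0-u_1^0\Big).$$
By (13), for large $c_1$,
$$|F\phi_i+u_i^0-u_1^0|\le c\beta\theta_i\le d_0\varepsilon\theta_i.$$
By (8) and (13), $|z_i(t_4)|\le c\varepsilon\theta_i(t_4)$. Theorem 1, applied to $\mathcal F_c$ with gain $\varepsilon\theta_i$, gives $z_i=0$ for $t\ge t_4+c$. Adding the times gives (7). ∎

**Remark 2.** Three features of Theorem 3 deserve comment.

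- The quantities $K$, $h$ and $D$ enter only the estimate. With $\lambda=0$, no bound on $\alpha$ is needed either.
- With $\lambda>0$, (10) shows that the gains, and hence the amplitudes of the discontinuous terms, decay like $e^{-\lambda t}$.
- Controllability and observability are necessary for any deterministic protocol based on outputs. A nonzero uncontrollable component of $x_i-x_j$ never vanishes. Adding an unobservable vector to one initial state changes the disagreement at all times without changing any input.

The result extends to a class of nonlinear agents with measured states:
$$\dot x_i=Ax_i+Bu_i+f(x_i),\qquad y_i=x_i. \tag{14}$$
Here $(A,B)$ is one integrator chain, and the known map $f$ satisfies
$$|f_j(x)-f_j(x')|\le\ell\sum_{l\le j}|x_l-x'_l|.$$
In (5), replace $\hat e_i$ by $\zeta_i$ and omit it from $b_i$. Also add $f(x_i)-f(x_i-w_i)$ to $\dot w_i$.

**Theorem 4.** *With $F$, $k$ and $c_0$ chosen from $m$ and $\ell$, Theorem 3 holds for (14) and any nominal protocol for (14) that satisfies (2) with $\alpha>\lambda$.*

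*Proof.* Again, $\xi=x-w$ solves the nominal loop. Define
$$Q(z)=\Big\{q:|q_j|\le\ell\sum_{l\le j}|z_l|\text{ for all }j\Big\}.$$
The controller weights $r_j$ decrease with $j$, so $\nu^RQ(z)\subset Q(\nu^Rz)$ for $\nu\ge1$.

In the definition of $W$, replace $6$ by $2\kappa$ with $\kappa\ge1$. The resulting $P_\kappa$ is proportional to $\kappa^RP_1\kappa^R$, and $z^{\mathsf T}P_\kappa(A+BF)z=-\kappa\|z\|^2$. The inclusion for $Q$ gives $\|q\|\le c_2\|z\|$ on $Q(z)$, with $c_2$ independent of $\kappa$. Take $\kappa=c_2+3$.

For $\nu\le1$, the same inclusion gives
$$Q(\nu^Rz)\subset\nu^RQ(z)\subset\nu^{-1}\nu^RQ(z).$$
Thus $\mathcal F_c+Q$ satisfies (4). Moreover, $\frac d{dt}\|w_i\|\le-3\|w_i\|+c\varepsilon\theta_i$, so Lemma 3 remains valid.

Step 1 now uses $e_i=\zeta_i$ in place of (3), and Step 2 is not needed. Step 3 is unchanged because $f$ is Lipschitz. The extra term in Step 4 is $f(x_i)-f(\xi_1)\in Q(z_i)$, so Theorem 1 applies to $\mathcal F_c+Q$. ∎

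## 5. Fixed-time average consensus protocol on undirected graphs

We return to agents (1). In case (U), no root is needed. Every agent runs all of (5), with
$$\phi=L\psi. \tag{15}$$

**Theorem 5.** *Let the graph be of type (U), and let the nominal protocol be exponential with rate $\alpha>\lambda$. For all initial states of the agents and of the add-on, protocol (5), (15) gives*
$$x_i(t)=\bar\xi(t):=\frac1n\sum_j\xi_j(t)\qquad(t\ge T),$$
*with $T$ of the form (7). If $w(0)=0$ and $\sum_ju_j^0\equiv0$, the common state is $e^{At}\frac1n\sum_jx_j(0)$.*

*Proof.* Steps 1 and 2 of Theorem 3 apply to every agent. All $\mu_i$ now equal one number $\mu$, which we may assume positive.

Put $\sigma_i=\phi_i+\xi_i-\bar\xi$. By symmetry of $L$, $\sum_i\sigma_i=0$. With $\Theta=\operatorname{diag}(\theta_i)$, exact observers give
$$\dot\sigma=-2\sigma-L\Theta\operatorname{sgn}(L\sigma)+q,\qquad |q|\le c\sqrt n\max_j\Delta_j.$$
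By Lemma 2,
$$\sigma^{\mathsf T}L\Theta\operatorname{sgn}(L\sigma)\ge(\min_i\theta_i)|L\sigma|\ge(\min_i\theta_i)|\sigma|/h.$$
Since $\sqrt n\le2h$, the function $U=e^{\lambda t}|\sigma|/\mu$ satisfies (12), and $U(t_3)\le cKh^2$. Thus $\phi_i=\bar\xi-\xi_i$ from time $t_4$ on.

Step 4 applies with $\xi_1$ and $u_1^0$ replaced by their network averages. The last assertion follows by averaging the nominal dynamics. ∎

## 6. Performance in the presence of disturbance

Consider the disturbed agents
$$\dot x_i=Ax_i+Bu_i+d_i,\qquad y_i=Cx_i+\omega_i, \tag{16}$$
where $d_i$ and $\omega_i$ are measurable and locally bounded, with no known bound. For $1\le p\le\infty$, put
$$\bar\varepsilon=\rho\varepsilon\lambda^{-1/p}.$$
For $p<\infty$ we require $\lambda>0$. For $p=\infty$, we allow $\lambda=0$ and set $\bar\varepsilon=\rho\varepsilon$.

**Theorem 6.** *In case (D) or (U), start the add-on from zero. Then $(\xi,u^0)$ is a solution of the nominal loop with the same initial state, disturbance and noise. On every interval $[0,t]$,*
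$$\|x-\xi\|_p+\|u-u^0\|_p\le c\bar\varepsilon\|s\|_p, \tag{17}$$
*where $s$ is the disagreement signal of that nominal loop. The constant $c$ does not depend on the graph or on the nominal protocol.*

*Proof.* Subtracting the equation for $w_i$ from (16) proves the first assertion.

By Lemma 3, $b_i\le\theta_i$. Hence $\theta^*=\max_i\theta_i$ and $s^*=\max_is_i$ satisfy
$$\dot\theta^*\le-\lambda\theta^*+(\rho s^*-\theta^*)_+,\qquad \theta^*(0)=0. \tag{18}$$
This gives $\|\theta\|_\infty\le\rho\|s\|_\infty$.

For $p<\infty$, convexity gives $p\theta^{p-1}(a-\theta)_+\le a^p$ for $a,\theta\ge0$. Multiplying (18) by $p(\theta^*)^{p-1}$ and integrating yields $p\lambda\|\theta\|_p^p\le\rho^p\|s\|_p^p$. Finally, use $|w_i|+|v_i|\le c\varepsilon\theta_i$. ∎

The proof of (17) used only the equations of the add-on. The bound therefore also holds when the model is wrong. Suppose that the true agents are
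$$\dot x_i=A_ix_i+B_iG_iu_i+d_i,\qquad y_i=C_ix_i+\omega_i, \tag{19}$$
where $G_i$ is a causal linear operator with finite $L_p$ gain, such as a delay or an actuator lag. Let the performance output $z$ be any fixed linear function of the states and inputs.

**Theorem 7.** *Suppose that the nominal protocol alone, acting on (19), satisfies*
$$\|z\|_p\le\Gamma\|(d,\omega)\|_p+\beta_0,\qquad \|s\|_p\le\Gamma'\|(d,\omega)\|_p+\beta_0$$
*on every interval $[0,t]$ and for all locally $L_p$ signals $(d,\omega)$, where $\beta_0$ depends on the initial state. Attach the add-on designed for $(A,B,C)$, starting from zero. For sufficiently small $\bar\varepsilon$, every solution satisfies*
$$\|z\|_p\le\big(\Gamma+O(\bar\varepsilon)\big)\|(d,\omega)\|_p+\big(1+O(\bar\varepsilon)\big)\beta_0.$$
*The threshold for $\bar\varepsilon$ and the implied constants do not depend on the initial state or the disturbances.*

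*Proof.* The pair $(x-w,u^0)$ solves the nominal loop for (19) with
$$d_i'=d_i+(A_i-A)w_i+(B_iG_i-B)v_i,\qquad \omega_i'=\omega_i+(C_i-C)w_i.$$
Put $X=\|(d',\omega')\|_p$, which is finite on $[0,t]$. By (17), for a constant $c'$ depending on the true agents and on the choice of $z$,
$$X\le\|(d,\omega)\|_p+c'\bar\varepsilon(\Gamma'X+\beta_0),$$
$$\|z\|_p\le\Gamma X+\beta_0+c'\bar\varepsilon(\Gamma'X+\beta_0).$$
When $c'\bar\varepsilon\Gamma'\le1/2$, solve the first inequality for $X$ and substitute into the second. ∎

**Remark 3.** The scope of these results is as follows.

- With $p=2$, any $H_\infty$ level of an exponential protocol with rate above $\lambda>0$, and with finite gain to $s$, is approached by protocols that also achieve fixed-time consensus.
- In case (ii) of Lemma 1, the closed loop is time-invariant and (7) holds from every state. Exact consensus is thus restored within time $T$ after the disturbances in (16) cease, however large they were.
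- Exact consensus is not claimed while disturbances or model errors are present.

## 7. Sharp estimates of the consensus time

The first term of (7) cannot be improved.

**Theorem 8.** *Let the graph be of type (D) or (U), and let the nominal protocol be as in Lemma 1(ii). Take consensus times over all initial states of the agents and of the nominal protocol, with the add-on starting from zero.*

*(a) Any modification, even a centralized one, that guarantees $\|x-\xi\|_\infty\le\varepsilon\|s\|_\infty$ has consensus time at least $\alpha_*^{-1}\ln(1/\varepsilon)-O(1)$.*

*(b) For $\rho=1$ and $\lambda=0$, the consensus time $T(\varepsilon)$ of (5) satisfies*
$$\lim_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}=\frac1{\alpha_*}.$$

*(c) If $\lambda<\alpha_*$, protocol (5) achieves fixed-time consensus for all admissible $\rho$ and $\varepsilon$. If $\lambda>\alpha_*$ and $\rho\varepsilon$ is sufficiently small, some solution does not settle in any finite time.*

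*Proof.* Choose a nominal solution whose differences $\xi_j-\xi_1$ consist of a single slowest mode. Then $e^{\alpha_*t}\max_j|\xi_j-\xi_1|$ is periodic or constant, and not identically zero. So there are constants $a_1,a_2,a_3>0$ such that $s^*(t)\le a_1e^{-\alpha_*t}$, and every interval of length $a_2$ contains a time with
$$\max_j|\xi_j-\xi_1|\ge a_3e^{-\alpha_*t}.$$
At any time of exact consensus, the left side is at most $2\max_j|x_j-\xi_j|$.

A consensus time $T$ therefore satisfies $a_3e^{-\alpha_*(T+a_2)}\le2a_1\varepsilon$. This proves (a).

For (b), Theorem 6 and part (a) give the lower bound. The upper bound follows from (7), applied with each $\alpha<\alpha_*$.

The first assertion of (c) follows from Theorems 3 and 5. For $\lambda>\alpha_*$, inequality (18) gives
$$\theta^*(t)\le\frac{\rho a_1}{\lambda-\alpha_*}e^{-\alpha_*t}.$$
By Lemma 3, $2\max_j|w_j|<a_3e^{-\alpha_*t}$ at all times when $\rho\varepsilon$ is small. Consensus then fails at arbitrarily late times. ∎

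In the opposite regime, the consensus time can be made as short as desired.

**Theorem 9.** *Under the assumptions of Theorem 3 or 5, start the add-on from zero. For every $\tau>0$, the consensus time is at most $\tau$ once $\rho$ is sufficiently large. The required $\rho$ may depend on $\tau$, $\varepsilon$, the network and the nominal protocol, but not on the initial state.*

*Proof.* Below, $o(1)$ refers to $\rho\to\infty$ and is uniform over solutions. By (9), we may take $\beta=o(1)$ in (12). As before, agents with $\mu_i=0$ need no attention.

For $0<t\le1$, repeat Step 1 with the window $[0,t/2]$ in place of $[0,1]$, using $b_i(0)=0$. This gives
$$\mu_i\le c_tK_{t/2}h\max_{j\in\mathcal A_i}\vartheta_j(t/2),\qquad \vartheta_i(t)\ge\pi_D(t/2)\max_{j\in\mathcal A_i}\vartheta_j(t/2).$$
Hence $\vartheta_i\ge\gamma(t)\mu_i$ on $[t,\infty)$, where $\gamma(t)>0$ does not depend on $\rho$.

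The observer error is driven only by a term of size $c\theta_i$. As in Lemma 3, this gives $|\tilde e_i(t)|\le c|e_i(0)|+ct\theta_i(t)$. Combine this with Lemma 3, (9) and (10). For each fixed $t\in(0,1]$,
$$\frac{|\tilde e_i(t)|}{\theta_i(t)},\quad U(t),\quad \frac{|w_i(t)|}{\varepsilon\theta_i(t)}\ \le\ c't+o(1),$$
where $c'$ is independent of $t$ and $\rho$.

Now choose three small positive times, in this order:

1. $\tau_3<\min\{1,\tau/2\}$ with $\mathcal T(2c'\tau_3)\le\tau/2$;
2. $\tau_2<\tau_3/2$ with $c'\tau_2<\gamma(\tau_3/2)\tau_3/(2h)$;
3. $\tau_1<\tau_2/2$ with $\mathcal T(2c'\tau_1)\le\tau_2/2$.

For large $\rho$, Theorem 1 started at $\tau_1$ makes the observers exact from $\tau_2$ on. By (12), $U$ then grows by at most $o(1)$ until time $\tau_3/2$. Afterwards it decreases at rate at least $\gamma(\tau_3/2)/h-o(1)$ while positive. So $U=0$ from $\tau_3$ on.

In Step 4 started at $\tau_3$, the normalized disturbance is $o(1)$ and the initial ratio is at most $2c'\tau_3$. Theorem 1 gives consensus from time $\tau$ on. ∎

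## 8. Illustrative examples

Both examples are analytical.

**Example 1.** Take the six integrators of Chen, Wang and Wang (2021), with edges $12,15,16,23,25,34$ and weights $1/3$. Then $D=4$ and
$$(h_1,\dots,h_6)=(0,7,13,16,5,3).$$
Let $u^0=-L\xi$, so that $\alpha_*=\lambda_2(L)$, and choose $0<\lambda<\min\{1,\alpha_*\}$. By Theorem 5, the add-on started from zero gives the exact initial average in fixed time, for every $\varepsilon\in(0,1]$.

The nominal disagreement remains exponentially stable under any common input delay below $\pi/(2\lambda_{\max}(L))$ (Olfati-Saber and Murray, 2004). Fix such a delay. By Theorem 7, one sufficiently small $\varepsilon$ keeps the disagreement in $L_2$ for all initial states of the agents. The whole delay margin of the linear protocol is thus approached as $\varepsilon\to0$.

**Example 2.** Suppose that $A$ has no eigenvalue with positive real part, as for integrator chains and oscillators. Following the scale-free designs of Liu et al. (2022), take the nominal protocol
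$$
\begin{aligned}
\dot q_i&=Aq_i+B\eta_i+H(\zeta_i-Cq_i),\\
\dot\chi_i&=A\chi_i+Bu_i^0+q_i-(L\chi)_i,\qquad u_i^0=F\chi_i.
\end{aligned}
$$
The error $e_i-q_i$ decays exponentially. The variables $o_i=\xi_i-\chi_i$ satisfy
$$\dot o_i=Ao_i-(Lo)_i+e_i-q_i,\qquad \dot\xi_i=(A+BF)\xi_i-BFo_i.$$
Zero is a simple eigenvalue of $L$, and the other eigenvalues have positive real parts. So the differences of the $o_i$ decay exponentially, and then so do those of the $\xi_i$.

With $\lambda=0$, Theorem 3 gives a single time-invariant protocol with linear growth and at most $5m+1$ states per agent. It uses relative outputs and achieves fixed-time consensus on every graph of type (D), with a time that depends on the graph.

## 9. Conclusions

For identical controllable and observable linear agents on fixed graphs of type (D) or (U), fixed-time consensus has been reduced to exponential consensus. The reduction needs the agent model and continuous communication, but no model of the network or of the nominal protocol. Its effect on the disturbed nominal response can be made arbitrarily small. For finite-dimensional linear time-invariant protocols, the resulting logarithmic growth of the consensus time is optimal, including the leading constant. The following questions remain open:

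- whether the designated root can be removed on general directed graphs;
- whether a similar reduction holds for switching graphs;
- whether exactness, in addition to finite gain, can be retained under model errors.
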